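\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\bbC{\mathbb{C}}
\def\bbD{\mathbb{D}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\scrR{\mathscr{R}}
\def\be{\pmb{e}}
\def\bh{\pmb{h}}
\def\bu{\pmb{u}}
\def\bw{\pmb{w}}
\def\bz{\pmb{z}}
\def\ii{{\tt i}}

\title{A Pad\'e criterion for uniqueness and strong duality\\ in complex rational minimax approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational minimax approximant in the complex plane need not be unique, and the dual problem behind the {\tt d-Lawson} iteration certifies it only under Ruttan's condition, which involves the unknown solution. We give a criterion that decides both matters in advance, up to an absolute factor in the size of the domain. Fix a type $(n_1,n_2)$ with $n_2\ge1$, and let $f$ be holomorphic on a disc $D$ and not rational of this type. The \emph{Pad\'e condition} asks that the Pad\'e approximants of $f$ at the points of $D$ be non-degenerate and have no poles in $D$. We show that
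\begin{itemize}
\item[(i)] if the condition holds, then on every compact set of at least $n_1+n_2+2$ points in the concentric disc with $1/60$ of the radius, and for every positive continuous weight, the minimax approximant exists and is unique, and strong duality holds;
\item[(ii)] if it fails, then $D$ contains a weighted set of $n_1+n_2+5$ points with more than one minimax approximant, and another with a positive duality gap.
\end{itemize}
The main step passes from Pad\'e approximants to interpolants at arbitrary complex nodes, with a loss that depends neither on $f$ nor on the type. On finite sets as in (i) with nonzero minimax error, {\tt d-Lawson} with a backtracked exponent converges to the minimax approximant from all positive initial weights, provided that no residual vanishes exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $K\subset\bbC$ be a compact set, finite or infinite, let $f$ be continuous on $K$, and let $\rho$ be a positive continuous function on $K$. We call $(K,\rho)$ a \emph{weighted set}; the choice $\rho\equiv1$ gives the absolute error. With $\bbP_n$ the complex polynomials of degree at most $n$, the rational minimax problem reads
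\begin{equation}\label{eq:minimax}
\eta_\infty:=\inf_{\xi\in\scrR_{(n_1,n_2)}}\ \max_{x\in K}\ \rho(x)|f(x)-\xi(x)|,
\end{equation}
where $\scrR_{(n_1,n_2)}=\{p/q:\ p\in\bbP_{n_1},\ 0\not\equiv q\in\bbP_{n_2}\}$. A function that attains the infimum is a \emph{minimax approximant}.

For $n_2=0$ the problem is convex, and the theorems of Haar \cite{haar} and Kolmogorov \cite{kolm} derive uniqueness from the solvability of interpolation problems. For $n_2\ge1$ little of this survives. A solution exists if $K$ has no isolated points \cite{wals31}, but it may fail to exist on a finite set. Uniqueness can fail on an interval \cite{sava77a} and on a disc \cite{gutr}. On the unit circle the problem is NP-hard when the degree is part of the input \cite{ghha}.

The main tool for proving global optimality is Ruttan's sufficient condition \cite{rutt}. Zhang, Yang, Yang and Zhang \cite{zhyy} showed that, for discrete problems, it is equivalent to strong duality for a problem $\max_{\bw}d_2(\bw)$ over probability weights on the nodes. They solve this dual problem by {\tt d-Lawson}, a rational version of Lawson's iteration \cite{laws}, and they report that strong duality often holds in experiments. Zhang and Han \cite{zhha} then proved that a step of {\tt d-Lawson} with a sufficiently small exponent does not decrease $d_2$. Among their hypotheses are that $d_2(\bw)$ is a simple eigenvalue of a certain matrix pencil and that the computed denominator does not vanish at a node.

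Ruttan's condition and its refinements \cite{this,zhan26} are tests applied to a computed candidate, and the hypotheses of \cite{zhha} concern the iterates. They do not tell us in advance for which functions and on which sets the dual approach succeeds. The closest a priori results that we know address other questions. Walsh \cite{wals64} proved that, for a fixed type and under a non-degeneracy assumption, the minimax approximants on shrinking discs tend to the Pad\'e approximant. Baratchart and Yattselev \cite{baya} proved uniqueness in large degree for a class of Cauchy transforms, in the $L^2$ norm on the circle. Claeys and Wielonsky \cite{clwi} showed by Riemann--Hilbert analysis that, for large $n$, the type $(n,n)$ interpolants of $e^x$ with nodes in a disc of radius $O(n^{1-\alpha})$, $\alpha>0$, have no poles in that disc.

In this paper we show that the poles of Pad\'e approximants answer the question, for every holomorphic function and every type. Recall that an irreducible $p/q\in\scrR_{(n_1,n_2)}$ is \emph{non-degenerate} if $\deg p=n_1$ or $\deg q=n_2$. For an open disc $D$, consider the \emph{Pad\'e condition}:
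\begin{itemize}
\item[({\bf P})] for every $s\in D$, the type $(n_1,n_2)$ Pad\'e approximant of $f$ at $s$ is non-degenerate and has no pole in $D$.
\end{itemize}
We write $D/60$ for the concentric disc with $1/60$ of the radius.

\begin{theorem}\label{thm:main}
Let $n_1\ge0$ and $n_2\ge1$, and let $f\notin\scrR_{(n_1,n_2)}$ be holomorphic on an open disc $D$.
\begin{itemize}
\item[(i)] Suppose that $D$ satisfies {\rm({\bf P})}. Then, for every weighted set $(K,\rho)$ with $K\subset D/60$ and $|K|\ge n_1+n_2+2$, problem \eqref{eq:minimax} has exactly one solution, and strong duality holds. The solution is non-degenerate and has no pole in $D/60$.
\item[(ii)] Suppose that $D$ does not satisfy {\rm({\bf P})}. Then $D$ contains a weighted set of $n_1+n_2+5$ points on which \eqref{eq:minimax} has at least two solutions, and another on which $\sup_{\bw}d_2(\bw)<\eta_\infty^2$.
\end{itemize}
\end{theorem}

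The theorem can be restated in terms of radii. Fix a centre and consider the discs about it on which $f$ is holomorphic. Let $R_P$ be the supremum of the radii of those that satisfy ({\bf P}). Let $R_U$ and $R_D$ be the corresponding suprema for unique solvability and for strong duality, each required on all weighted subsets with at least $n_1+n_2+2$ points. Then
\begin{equation}\label{eq:radii}
\frac{R_P}{60}\le R_U\le R_P,\qquad \frac{R_P}{60}\le R_D\le R_P .
\end{equation}
This is a counterpart of Haar's theorem for complex rational approximation. It requires no symmetry of $f$ or $K$, and it is not asymptotic in the degree. It also shows that strong duality is close to necessary for uniqueness: unique solvability on all such subsets of $D$ forces strong duality on all such subsets of $D/60$. We obtain in addition that
\begin{itemize}
\item[(a)] under ({\bf P}), no rational interpolant of type $(n_1,n_2)$ with $n_1+n_2+1$ nodes in $D/60$ has a pole in $D/2$ (Theorem \ref{thm:pade});
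\item[(b)] on finite sets as in Theorem \ref{thm:main}(i) with $\eta_\infty>0$, {\tt d-Lawson} with a backtracked exponent converges to the minimax approximant from all positive initial weights, provided that no residual vanishes exactly (Theorem \ref{thm:lawson});
\item[(c)] for $e^x$, the radii $R_U$ and $R_D$ have exact order $n_1+n_2$ (Example \ref{eg:exp}); for type $(1,1)$ and any $f$ as above, they equal the radius of convexity of $f$ (Proposition \ref{prop:convex}).
\end{itemize}
Part (i) of Theorem \ref{thm:main} includes $\rho\equiv1$, whereas part (ii) uses nonconstant weights.

Section \ref{sec:dual} introduces the dual problem and a separation condition on which the proofs rest. Section \ref{sec:pade} derives this condition from ({\bf P}), and section \ref{sec:unique} deduces uniqueness and strong duality from it. Section \ref{sec:lawson} treats {\tt d-Lawson}. Section \ref{sec:converse} proves the converse and gives examples, and section \ref{sec:concl} concludes.

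{\bf Notation}. Throughout, $f$, $D$, $n_1$ and $n_2$ are as in Theorem \ref{thm:main}, and
$$N:=n_1+n_2+1.$$
We write $\bbD$ for the open unit disc, $\ii=\sqrt{-1}$, $\be=[1,\dots,1]^{\rm T}$ and $\bbP_{-1}=\{0\}$. Divided differences are denoted by $g[z_1,\dots,z_k]$, and zeros are counted with multiplicity. For a Hermitian form $H$ we abbreviate $H(v,v)$ to $H(v)$. The notation $H\succeq0$ means that $H$ is positive semi-definite, in which case $\ker H=\{v:H(v)=0\}$. All measures are finite, nonnegative and finitely supported.

\section{A dual problem and a separation condition}\label{sec:dual}
\subsection{A linearization}
Put $V=\bbP_{n_1}\times\bbP_{n_2}$ and $V^-=\bbP_{n_1-1}\times\bbP_{n_2-1}$, so that $\dim V=N+1$ and $\dim V^-=N-1$. The linearized error of $v=(p_v,q_v)\in V$ is
$$e_v=fq_v-p_v .$$
For a pair named $v_i$ we write $p_i,q_i,e_i$. Given nodes $\bz=(z_1,\dots,z_k)\in D^k$, possibly repeated, let
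$$\omega_{\bz}(x)=\prod_{j=1}^k(x-z_j),\qquad V(\bz)=\{v\in V:\ e_v/\omega_{\bz}\text{ is holomorphic in }D\}.$$
The space $V(\bz)$ is the common kernel of the functionals $v\mapsto e_v[z_1,\dots,z_j]$, $1\le j\le k$. We use the following facts repeatedly.
\begin{itemize}
\item[(F1)] If $v\neq0$, then $e_v\not\equiv0$, because $f\notin\scrR_{(n_1,n_2)}$.
\item[(F2)] If $k\ge N-1$ and $0\ne v\in V(\bz)$, then $q_v\not\equiv0$, because $N-1>n_1$.
\item[(F3)] For $v_1,v_2\in V(\bz)$, the polynomial $[v_1,v_2]:=p_1q_2-p_2q_1=e_2q_1-e_1q_2\in\bbP_{N-1}$ is divisible by $\omega_{\bz}$. If it is zero, then $v_1,v_2$ are polynomial multiples of one coprime pair. If they are also linearly independent, cancelling the leading term of a multiplier gives a nonzero element of $V(\bz)\cap V^-$.
\end{itemize}

For $\bz\in D^N$ and $y\in\bbC$, let $T(\bz;y)$ be the determinant, in a fixed basis of $V$, of the $N+1$ functionals
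$$v\mapsto e_v[z_1,\dots,z_j]\quad(1\le j\le N),\qquad v\mapsto q_v(y).$$
The function $T$ is holomorphic, and $T(\bz;y)=0$ if and only if some nonzero $v\in V(\bz)$ has $q_v(y)=0$. If $V(\bz)$ is spanned by a single $v$, then $T(\bz;\cdot)$ is a nonzero multiple of $q_v$. Moreover,
\begin{equation}\label{eq:PT}
({\bf P})\iff T(s\be;y)\ne0\quad\text{for all }s,y\in D .
\end{equation}
Indeed, by (F3) the nonzero elements of $V(s\be)$ have the form $gv$, where $g$ is a polynomial and $v$ is the coprime pair of the Pad\'e approximant. If this approximant is non-degenerate, then $g$ is constant, and the zeros of $T(s\be;\cdot)$ are its poles. If it is degenerate, then $v\in V^-$, and either $g(s)=0$ or $(x-s)v\in V(s\be)$. In both cases $T(s\be;s)=0$.

\subsection{A dual problem}
For a probability measure $\bw=\sum_jw_j\delta_{x_j}$ on $K$, define
$$A_{\bw}(v)=\sum_jw_j\rho(x_j)^2|e_v(x_j)|^2,\qquad B_{\bw}(v)=\sum_jw_j|q_v(x_j)|^2 .$$
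The dual function of \cite{zhyy}, with the weight $\rho$ inserted, is
\begin{equation}\label{eq:d2}
d_2(\bw)=\inf\{A_{\bw}(v):B_{\bw}(v)=1\}=\max\{d:\ A_{\bw}-dB_{\bw}\succeq0\}.
\end{equation}
Testing with the pair of any $\xi\in\scrR_{(n_1,n_2)}$ gives the weak duality $d_2(\bw)\le\eta_\infty^2$. We say that \emph{strong duality} holds if $d_2(\bw)=\eta_\infty^2$ for some $\bw$; see \cite[Theorem 4.3]{zhyy} and \cite{zhan26} for its relation to Ruttan's condition. Dual weights will come from a standard theorem of the alternative.

\begin{lemma}\label{lem:alt}
Let $H_x$ be Hermitian forms on a finite-dimensional space that depend continuously on $x$ in a compact set. If no finite family $(v_i)$ satisfies $\sum_iH_x(v_i)<0$ for all $x$, then some finite convex combination of the $H_x$ is positive semi-definite.
\end{lemma}
\begin{proof}
Otherwise the convex hull of the $H_x$, which is compact, is disjoint from the cone of positive semi-definite forms. Some real linear functional is then negative on the hull and nonnegative on the cone. A functional that is nonnegative on this cone has the form $H\mapsto\sum_iH(v_i)$, which contradicts the hypothesis.
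\end{proof}

Sums $\sum_iH(v_i)$ depend only on the matrix $\sum_iv_iv_i^{\rm H}$ formed from the coefficient vectors. Compactness arguments for finite families always refer to this matrix.

\subsection{The separation condition}
We call $\bz\in D^{N-1}$ \emph{separating for $D$} if $V(\bz)$ contains linearly independent $v_1,v_2$ with
\begin{equation}\label{eq:sep}
|e_1|\le|e_2|\quad\text{and}\quad|q_2|\le|q_1|\qquad\text{on }D .
\end{equation}
The \emph{separation condition} for $D$ is:
\begin{itemize}
\item[({\bf S})] every $\bz\in D^{N-1}$ is separating for $D$.
\end{itemize}

\begin{lemma}\label{lem:sep}
\begin{itemize}
\item[(i)] The separating $\bz$ form a relatively closed subset of $D^{N-1}$.
\item[(ii)] In \eqref{eq:sep} we have $|q_2|<|q_1|$ throughout $D$.
\item[(iii)] Assume {\rm({\bf S})}. If $v\ne0$ and $e_v$ has at least $N$ zeros in $D$, then $q_v$ has no zero in $D$. Moreover, $\dim V(\bz)=N+1-k$ for all $\bz\in D^k$ with $k\le N$.
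\end{itemize}
\end{lemma}
\begin{proof}
For (i), encode \eqref{eq:sep} by the Hermitian matrix $Y=v_1v_1^{\rm H}-v_2v_2^{\rm H}$, scaled to have norm one. The inequalities \eqref{eq:sep} are linear in $Y$, and the condition that the range of $Y$ lie in $V(\bz)$ is closed in $(Y,\bz)$. A limit of such matrices is nonzero and has at most one positive and at most one negative eigenvalue. At a limit point $\bz$ we therefore obtain orthogonal $v_1,v_2\in V(\bz)$, not both zero, that satisfy \eqref{eq:sep}. If $v_2=0$, then $e_1\equiv0$, against (F1). If $v_1=0$, then $q_2\equiv0$, against (F2). Hence $v_1,v_2$ are independent.

For (ii), the quotients $\phi=e_1/e_2$ and $\psi=q_2/q_1$ extend holomorphically to $D$. They are nonconstant by (F1) and (F2), so $|\phi|,|\psi|<1$. Thus $[v_1,v_2]=e_2q_1(1-\phi\psi)$ is not zero, and by (F3) it is a nonzero constant multiple of $\omega_{\bz}$. It follows that $e_2/\omega_{\bz}$ and $q_1$ have no zeros in $D$, which gives (ii).

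For (iii), let $0\neq v\in V(\bz,x_0)$ with $\bz\in D^{N-1}$ and $x_0\in D$, and take $v_1,v_2$ as in \eqref{eq:sep}. In the identity
$$[v_1,v_2]\,v=[v,v_2]\,v_1+[v_1,v]\,v_2$$
all brackets are constant multiples of $\omega_{\bz}$. So $v=av_1+bv_2$ with constants $a,b$. Since $e_v/\omega_{\bz}$ vanishes at $x_0$, we have $b=-a\phi(x_0)$, and $q_v=aq_1(1-\phi(x_0)\psi)$ has no zero in $D$. In particular the spaces with $N$ nodes are one-dimensional, since in a larger space we could prescribe a zero of $q_v$. The formula for $k<N$ follows, because each added node lowers the dimension by at most one.
\end{proof}

\subsection{The roadmap of the analysis}
Theorem \ref{thm:main} is obtained from the implications
$$
\begin{array}{rcll}
({\bf P})\text{ on }D&\Longrightarrow&({\bf S})\text{ on }D/60&\text{(Theorem \ref{thm:pade})},\\[2pt]
({\bf S})\text{ on }D&\Longrightarrow&\text{uniqueness and strong duality in }D&\text{(Theorem \ref{thm:unique})},\\[2pt]
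\text{uniqueness or strong duality in }D&\Longrightarrow&({\bf P})\text{ on }D&\text{(Theorem \ref{thm:converse})}.
\end{array}
$$
The first comes from a differential equation in the nodes, for which the Pad\'e denominators are the initial data. The second shows that the smallest eigenvalue in \eqref{eq:d2} is simple whenever it is positive. The third is a rescaling near a pole of an interpolant. All statements are invariant under affine changes of $x$, so we may take $D=\bbD$.

\section{From Pad\'e approximants to arbitrary nodes}\label{sec:pade}
By \eqref{eq:PT}, condition ({\bf P}) says that $T$ has no zeros over the diagonal of $\bbD^N$. We extend this to a polydisc whose radius does not depend on $N$.

\begin{theorem}\label{thm:pade}
If $\bbD$ satisfies {\rm({\bf P})}, then $D'=\bbD/60$ satisfies {\rm({\bf S})}. Moreover, $T(\bz;y)\ne0$ for all $\bz\in(D')^N$ and $|y|\le1/2$.
\end{theorem}

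Assume ({\bf P}) for the rest of this section. For $\bz$ near $0\in\bbC^N$ and $|y|<3/4$, the function
$$U(\bz;y)=\log\frac{T(\bz;y)}{T(\bz;0)},\qquad U(\bz;0)=0,$$
is holomorphic. It is the logarithm of the normalized denominator of the interpolant, so it is symmetric in $z_1,\dots,z_N$. Write $U_i=\partial U/\partial z_i$ and $U_{ij}=\partial^2U/\partial z_i\partial z_j$. For $i\ne j$ put
$$G_{ij}(y)=U_i(\bz;y)-U_i(\bz;z_j),\qquad S_{ij}(y)=\frac{G_{ij}(y)}{y-z_j}+\frac{G_{ji}(y)}{y-z_i}+G_{ij}(y)G_{ji}(y).$$
Divided differences satisfy the Euler--Poisson--Darboux equations in their nodes \cite{carl}. The next lemma is a nonlinear version of this fact. Its coefficients involve neither $f$ nor the type.

\begin{lemma}\label{lem:pde}
For $i\ne j$ and $\bz$ near $0$,
\begin{equation}\label{eq:pde}
\frac{U_i-U_j}{z_i-z_j}-U_{ij}=S_{ij}(y)-S_{ij}(0).
\end{equation}
\end{lemma}
\begin{proof}
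By continuity we may assume that the nodes are distinct. Write $a=z_i$ and $b=z_j$, and keep the other $N-2$ nodes $\bz''$ fixed. By counting dimensions, there is a nonzero $v_-\in V(\bz'')\cap V^-$, and there is $v_+\in V(\bz'')$ outside the span of $v_-$ and $xv_-$. We have $e_-(a)\ne0$, since otherwise $(x-b)v_-\in V(\bz)$ and $T(\bz;b)=0$. Likewise $e_-(b)\ne0$.

Let $\ell\in\bbP_1$ interpolate $g=e_+/e_-$ at $a$ and $b$. As $a$ and $b$ vary locally, $v_+-\ell v_-$ spans $V(\bz)$. Its denominator $q(y)=q_+(y)-\ell(y)q_-(y)$ has the partial derivatives
$$q_a=(y-b)A,\qquad q_b=(y-a)B,\qquad q_{ab}=-A+(y-b)\frac{A-B}{a-b},$$
where $A=-g[a,a,b]\,q_-(y)$ and $B=-g[a,b,b]\,q_-(y)$. Therefore
$$\frac{q_a-q_b}{a-b}-q_{ab}=A+B=\frac{q_a}{y-b}+\frac{q_b}{y-a}.$$
For $L=\log q$ this becomes
\begin{equation}\label{eq:L}
\frac{L_a-L_b}{a-b}-L_{ab}=\frac{L_a}{y-b}+\frac{L_b}{y-a}+L_aL_b .
\end{equation}
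Now $U(\bz;y)=L(y)-L(0)$, and $L_a$ vanishes at $y=b$. Hence $L_a=G_{ij}$, and in the same way $L_b=G_{ji}$. Subtracting from \eqref{eq:L} its value at $y=0$ gives \eqref{eq:pde}.
\end{proof}

We sum these equations and apply the method of majorants, as in the Cauchy--Kovalevskaya theorem. The symmetry of $U$ makes $N$ cancel.

\begin{lemma}\label{lem:major}
The Taylor series of $U$ at the origin converges absolutely for $|z_1|,\dots,|z_N|\le1/60$ and $|y|\le1/2$. Its sum satisfies $|U_i|\le4$ there.
\end{lemma}
\begin{proof}
Let $W(s,\bu;y)=U(s\be+\bu;y)$, where $s$ and $\bu=(u_1,\dots,u_N)$ are independent variables. With $\partial_i=\partial/\partial u_i$, set
$$P=\sum_i\partial_i,\qquad E=\sum_iu_i\partial_i,\qquad Q=\sum_i(u_i^2\partial_i+u_i).$$
Then $PW=\partial_sW$, and
\begin{align*}
\sum_{i<j}(u_i-u_j)(\partial_i-\partial_j)&=NE-\Big(\sum_iu_i\Big)P,\\
\sum_{i<j}(u_i-u_j)^2\partial_i\partial_j&=\Big(\sum_iu_i^2\partial_i\Big)P-E(E-1).
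\end{align*}
Multiplying \eqref{eq:pde} by $(u_i-u_j)^2$ and summing over $i<j$, we obtain
\begin{equation}\label{eq:sum}
E(E+N-1)W=Q\,\partial_sW+\sum_{i<j}(u_i-u_j)^2\big(S_{ij}(y)-S_{ij}(0)\big).
\end{equation}

To a power series $X=\sum c_{l,\alpha,k}\,s^l\bu^\alpha y^k$ we attach the formal series
$$\|X\|=\sum|c_{l,\alpha,k}|\,2^{-k}s^lt^{|\alpha|}$$
in $s$ and $t$, and we write $\ll$ for coefficientwise inequality. Clearly $\|X\widetilde X\|\ll\|X\|\,\|\widetilde X\|$. Define
$$M(s,t)=\frac1N\|W\|=\sum_{d\ge0}M_d(s)t^d .$$
Its coefficients are finite, since $W$ is holomorphic for small $s,\bu$ and $|y|<3/4$. We have $\sum_i\|\partial_iW\|=\partial_t\|W\|$, so the symmetry of $W$ gives
\begin{equation}\label{eq:sym}
\|\partial_iW\|=\partial_tM\qquad(1\le i\le N).
\end{equation}

\emph{The initial data.} By ({\bf P}), the normalized Pad\'e denominator at $s\in\bbD$ is $\prod_{l=1}^{n_2}(1-b_ly)$ with $|b_l|\le1$. The coefficient of $y^k$ in $U(s\be;y)$ is thus holomorphic in $s\in\bbD$ and bounded by $n_2/k$. Cauchy's estimates and $n_2\le N$ yield
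\begin{equation}\label{eq:init}
M_0(s)\ll\frac{\log2}{1-s}.
\end{equation}

\emph{The recursion.} Write $\partial_iW=\sum_{k\ge1}c_k(s,\bu)y^k$, so that $G_{ij}=\sum_{k\ge1}c_k\,(y^k-z_j^k)$ with $z_j=s+u_j$. With $\zeta=s+t$ we have, for $k\ge1$,
$$\|y^k-z_j^k\|\ll\frac{2^{-k}}{1-2\zeta},\qquad
\Big\|\frac{y^k-z_j^k}{y-z_j}\Big\|\ll\sum_{l=0}^{k-1}\zeta^l\,2^{-(k-1-l)}\ll\frac{2\cdot2^{-k}}{1-2\zeta}.$$
Together with \eqref{eq:sym}, these bounds give
$$\|S_{ij}(y)-S_{ij}(0)\|\ll\Theta:=\frac{4\,\partial_tM}{1-2\zeta}+\frac{(\partial_tM)^2}{(1-2\zeta)^2}.$$
Let $\Theta_d(s)$ be the coefficient of $t^d$ in $\Theta$, with $\Theta_{-1}=0$. On terms of degree $d$ in $\bu$, the operator $E(E+N-1)$ is multiplication by $d(d+N-1)$. The operator $Q$ maps a monomial of degree $d-1$ to a combination of monomials whose coefficients are positive and add up to $d+N-1$. Hence the terms of degree $d\ge1$ in \eqref{eq:sum} satisfy
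$$d(d+N-1)\,NM_d\ll(d+N-1)\,NM_{d-1}'+2N(N-1)\,\Theta_{d-2}.$$
Dividing by $N(d+N-1)$, we get $dM_d\ll M_{d-1}'+2\Theta_{d-2}$, that is,
\begin{equation}\label{eq:maj}
\partial_tM\ll\partial_sM+2t\left(\frac{4\,\partial_tM}{1-2\zeta}+\frac{(\partial_tM)^2}{(1-2\zeta)^2}\right).
\end{equation}

\emph{A majorant.} Let $F(\nu)$ be the formal power series determined by
\begin{equation}\label{eq:F}
F=\frac{\log2}{(1-\nu)^2}+\frac{8\nu F}{1-2\nu}+\frac{4\nu F^2}{(1-2\nu)^2}.
\end{equation}
It is the coefficientwise increasing limit of the iterates of the right side, started from $0$. At $\nu=1/30$ and $F=2$ the right side equals
$$\frac{900}{841}\log2+\frac47+\frac{30}{49}<2 .$$
So every iterate is at most $2$ at $\nu=1/30$, and $F(1/30)\le2$. Put $\nu=s+2t$ and
$$\widehat M(s,t)=\log2+\int_0^{\nu}F .$$
Then $M_0\ll\widehat M(s,0)$ by \eqref{eq:init} and \eqref{eq:F}. Also $\partial_s\widehat M=F$, $\partial_t\widehat M=2F$, $2t\ll\nu$ and $\zeta\ll\nu$. The right side of \eqref{eq:maj}, evaluated for $\widehat M$, is therefore
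$$\ll F+\frac{8\nu F}{1-2\nu}+\frac{4\nu F^2}{(1-2\nu)^2}\ll2F=\partial_t\widehat M .$$
The coefficient of $t^{d-1}$ on the right of \eqref{eq:maj} depends monotonically on $M_0,\dots,M_{d-1}$ only. Induction on $d$ now shows that $M\ll\widehat M$. Taking $s=0$ and $t=1/60$ gives the convergence, and \eqref{eq:sym} gives $|U_i|\le2F(1/30)\le4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pade}]
Extend $U$ by its Taylor series. By the identity theorem and continuity,
\begin{equation}\label{eq:TU}
T(\bz;y)=T(\bz;0)\exp U(\bz;y),\qquad\bz\in(D')^N,\quad|y|\le1/2 .
\end{equation}
Let $\bz'\in(D')^{N-1}$ satisfy $T(\bz',0;0)\ne0$. Such $\bz'$ are dense, because $T$ does not vanish at the origin. Writing $\tilde e=e/\omega_{\bz'}$, we can choose a basis $v_1,v_2$ of $V(\bz')$ with
$$\tilde e_1(0)=q_2(0)=0,\qquad\tilde e_2(0)=q_1(0)=1 .$$
For $v\in V(\bz')$ we have $e_v[\bz',x]=\tilde e_v(x)$. Hence, with a constant $C\ne0$,
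$$T(\bz',x;y)=C\big(\tilde e_2(x)q_1(y)-\tilde e_1(x)q_2(y)\big).$$
By \eqref{eq:TU}, $q_1(y)=\exp U(\bz',0;y)$ and
$$e_1(x)q_2(y)=e_2(x)q_1(y)\Big(1-\exp\big(U(\bz',x;y)-U(\bz',0;y)\big)\Big).$$
For $x,y\in D'$ the last factor has modulus at most $e^{1/15}-1<1$, by Lemma \ref{lem:major}. The number $\kappa=\sup_{D'}|q_2/q_1|$ is finite, and it is positive by (F2). We conclude that $\kappa|e_1|\le|e_2|$ on $D'$, so $v_1$ and $v_2/\kappa$ satisfy \eqref{eq:sep} on $D'$.

Thus a dense set of $\bz'$ is separating for $D'$, and Lemma \ref{lem:sep}(i) gives ({\bf S}). By Lemma \ref{lem:sep}(iii), $T(\bz;0)\ne0$ on $(D')^N$, and the last assertion follows from \eqref{eq:TU}.
\end{proof}

\section{Uniqueness and strong duality under the separation condition}\label{sec:unique}
In this section $D=\bbD$ satisfies ({\bf S}). For measures $\sigma,\tau$ on $D$, consider the Hermitian form
$$H_{\sigma,\tau}(v)=\int|e_v|^2\,d\sigma-\int|q_v|^2\,d\tau .$$
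The forms $A_{\bw}-dB_{\bw}$ with $d\ge0$ are of this kind. We first treat measures on a circle. There the form has a Toeplitz structure, and we use the classical decomposition of positive semi-definite Toeplitz forms into point evaluations, which goes back to Carath\'eodory.

\begin{lemma}\label{lem:circle}
Let $\Gamma=\{|x|=r\}$ with $0<r<1$, and let $\bz$ consist of $k\le N-1$ nodes in $|x|<r$. Let $\sigma$ and $\tau\ne0$ be measures on $\Gamma$, and suppose that the restriction $H$ of $H_{\sigma,\tau}$ to $V(\bz)$ is positive semi-definite. Then $\dim\ker H\le1$, and $q_v$ has no zero in $|x|\le r$ whenever $0\ne v\in\ker H$.
\end{lemma}
\begin{proof}
\emph{Step 1: the dimension of the kernel.} Suppose that $\dim\ker H\ge2$. By Lemma \ref{lem:sep}(iii), the Hilbert space $V(\bz)/\ker H$ has dimension $d\le N-1-k$. For $v\in V(\bz)\cap V^-$ we have $H(xv)=r^2H(v)$. So $v\mapsto xv/r$ induces an isometry between two subspaces of this Hilbert space, and the isometry extends to a unitary operator. The coordinates in an orthonormal eigenbasis are functionals $\lambda_1,\dots,\lambda_d$ on $V(\bz)$ with
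$$H(v)=\sum_{j=1}^d|\lambda_j(v)|^2,\qquad\lambda_j(xv)=\zeta_j\lambda_j(v)\quad\text{for }v\in V(\bz)\cap V^-,$$
where $\zeta_j\in\Gamma$. If $q_v(\zeta_j)=e_v(\zeta_j)=0$, then $v=(x-\zeta_j)v'$ with $v'\in V(\bz)\cap V^-$, and so $\lambda_j(v)=0$. Hence $\lambda_j(v)=a_jq_v(\zeta_j)+b_je_v(\zeta_j)$ for some constants $a_j,b_j$.

Complete $(\bz,\zeta_1,\dots,\zeta_d)$ to a list of $N-1$ nodes, and take $v_1,v_2$ as in \eqref{eq:sep} for this list. Their errors vanish at every $\zeta_j$, so
$$H(v_1)-H(v_2)=\sum_j|a_j|^2\big(|q_1(\zeta_j)|^2-|q_2(\zeta_j)|^2\big)\ge0 .$$
On the other hand, Lemma \ref{lem:sep}(ii) and $\tau\ne0$ give
$$H(v_1)-H(v_2)=\int\big(|e_1|^2-|e_2|^2\big)d\sigma-\int\big(|q_1|^2-|q_2|^2\big)d\tau<0,$$
which is a contradiction.

\emph{Step 2: no zeros on $\Gamma$.} Let $0\ne v\in\ker H$, and suppose that $q_v(a)=0$ with $a\in\Gamma$. Replace $\tau$ by $\tau+c\delta_a$. The vector $v$ remains a null vector for every $c\ge0$. For large $c$ the form is not semi-definite, because $V(\bz)$ contains a pair with zero-free denominator by Lemma \ref{lem:sep}(iii). At the largest $c$ for which it is semi-definite, the induced form on $V(\bz)/\bbC v$ is singular. The kernel then has dimension at least two, against Step 1.

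\emph{Step 3: no zeros inside $\Gamma$.} Assume that $\ker H\ne\{0\}$. Let $\sigma'$ be a measure supported on exactly $N-k$ points of $\Gamma$. For $0\le t\le1$ define on $V(\bz)$
$$A_t(v)=\int|e_v|^2\,d\big((1-t)\sigma+t\sigma'\big),\qquad B(v)=\int|q_v|^2\,d\tau .$$
The form $A_t+B$ is positive definite, by Step 2 if $t=0$ and by Lemma \ref{lem:sep}(iii) if $t>0$. Hence $\mu_t=\min_{B(v)=1}A_t(v)$ exists and is continuous in $t$. We have $\mu_0=1$, $\mu_t\ge1-t$ and $\mu_1=0$.

For $t<1$, Steps 1 and 2 show that the kernel of $A_t-\mu_tB$ is a line whose denominators do not vanish on $\Gamma$. For $t=1$ the kernel is a line whose denominators have no zero in $D$, by Lemma \ref{lem:sep}(iii). As the rank is constant, this line depends continuously on $t$. By the argument principle the number of zeros of the denominator in $|x|<r$ is constant. It is zero for $t=1$, and therefore also for $t=0$.
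\end{proof}

The maximum principle carries this over to arbitrary measures in the disc.

\begin{proposition}\label{prop:simple}
Let $\sigma$ and $\tau\ne0$ be measures on $D$ such that $H=H_{\sigma,\tau}\succeq0$ on $V$. Then the support of $\sigma$ has at least $N+1$ points, $\dim\ker H\le1$, and $q_v$ has no zero in $D$ whenever $0\ne v\in\ker H$.
\end{proposition}
\begin{proof}
If the support of $\sigma$ had at most $N$ points, a pair interpolating at $N$ nodes that include them would make $H$ negative, by Lemma \ref{lem:sep}(iii). This proves the first claim. The second follows from the third, since in a kernel of dimension two we could prescribe a zero of $q_v$.

Let $0\neq v=(p,q)\in\ker H$ and $e=e_v$, and suppose that $q(a)=0$ with $a\in D$. By the first claim $q\not\equiv0$, for otherwise $H(v)=\int|p|^2d\sigma>0$. Choose $r<1$ so that $a$ and the supports of $\sigma,\tau$ lie in $|x|<r$, and so that $eq$ has no zero on $\Gamma=\{|x|=r\}$. Let $\bz$ list the zeros of $e$ in $|x|<r$. By Lemma \ref{lem:sep}(iii) there are at most $N-1$ of them.

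Over finite families $(v_i)$ in $V(\bz)$, put
$$\kappa=\max\Big\{\min_\Gamma\sum_i|q_i/q|^2:\ \max_\Gamma\sum_i|e_i/e|^2\le1\Big\}.$$
The maximum exists by (F1) and compactness, and $\kappa\ge1$ because $v\in V(\bz)$. By the maximality of $\kappa$, Lemma \ref{lem:alt} applies to the forms
$$v'\mapsto\kappa\,\frac{|e_{v'}(x)|^2}{|e(x)|^2}-\frac{|q_{v'}(y)|^2}{|q(y)|^2},\qquad(x,y)\in\Gamma\times\Gamma .$$
It gives measures $\sigma'$ and $\tau'\ne0$ on $\Gamma$ with $H'=H_{\sigma',\tau'}\succeq0$ on $V(\bz)$. A maximizing family satisfies $\sum_iH'(v_i)\le0$, so all its members lie in $\ker H'$. By Lemma \ref{lem:circle} they are multiples of one pair. We thus obtain $\hat v\in V(\bz)$, with error $\hat e$ and denominator $\hat q$, such that
$$|\hat e|\le|e|\ \text{ and }\ |q|\le|\hat q|\ \text{ on }\Gamma,\qquad\hat q\ne0\ \text{ in }|x|\le r .$$
Both $\hat e/e$ and $q/\hat q$ are holomorphic in $|x|\le r$, and the second vanishes at $a$. By the maximum principle, $|\hat e|\le|e|$ and $|q|<|\hat q|$ in $|x|<r$. Hence $H(\hat v)<H(v)=0$, which is a contradiction.
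\end{proof}

\begin{theorem}\label{thm:unique}
Let $D$ satisfy {\rm({\bf S})}, and let $(K,\rho)$ be a weighted set in $D$ with $|K|\ge N+1$. Then \eqref{eq:minimax} has exactly one solution, and strong duality holds. The solution is non-degenerate and has no pole in $D$.
\end{theorem}
\begin{proof}
Let $d^*$ be the smallest $d\ge0$ for which some finite family $(v_i)$ in $V$, not all zero, satisfies
\begin{equation}\label{eq:sdp}
\rho^2\sum_i|e_i|^2\le d\sum_i|q_i|^2\qquad\text{on }K .
\end{equation}
It exists by compactness, and $d^*\le\eta_\infty^2$. We claim that there are a measure $\bw$ with $d_2(\bw)\ge d^*$ and a pair $v^*$ with denominator zero-free in $D$, such that every family satisfying \eqref{eq:sdp} with $d=d^*$ consists of multiples of $v^*$.

If $d^*=0$, any $\bw$ will do, and the rest follows from Lemma \ref{lem:sep}(iii). If $d^*>0$, no family satisfies \eqref{eq:sdp} strictly on all of $K$ with $d=d^*$, for then $d$ could be lowered. Lemma \ref{lem:alt} gives $\bw$ with $H=A_{\bw}-d^*B_{\bw}\succeq0$. Integrating \eqref{eq:sdp} against $\bw$ shows that every $v_i$ lies in $\ker H$, and the claim follows from Proposition \ref{prop:simple}.

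In particular $\rho^2|e_{v^*}|^2\le d^*|q_{v^*}|^2$ on $K$, so the error of $\xi^*=p_{v^*}/q_{v^*}$ is at most $\sqrt{d^*}$. Hence $\xi^*$ is a minimax approximant and $d_2(\bw)=d^*=\eta_\infty^2$. The coprime pair $v$ of any minimax approximant satisfies \eqref{eq:sdp} with $d=d^*$, so it is a multiple of $v^*$. Finally $v\notin V^-$, since otherwise $xv$ would also satisfy \eqref{eq:sdp}.
\end{proof}

Theorems \ref{thm:pade} and \ref{thm:unique} together prove Theorem \ref{thm:main}(i).

\begin{remark}
For fixed $d$, the constraints \eqref{eq:sdp} are linear in the positive semi-definite matrix $\sum_iv_iv_i^{\rm H}$ of order $N+1$, which may be normalized to have trace one. The proof shows that at the smallest feasible $d$ this matrix is unique and has rank one. Under ({\bf S}), problem \eqref{eq:minimax} therefore reduces to a bisection over convex feasibility problems.
\end{remark}

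\section{Monotonic convergence of {\tt d-Lawson} to the minimax approximant}\label{sec:lawson}
Let $K=\{x_1,\dots,x_m\}$ with $m\ge N+1$, and let ${\cal S}\subset\bbR^m$ be the probability simplex. For $\bw\in{\cal S}$, let $(p,q)$ attain the infimum in \eqref{eq:d2}, and put $\xi_{\bw}=p/q$ and $r_j=\rho(x_j)|f(x_j)-\xi_{\bw}(x_j)|$. Where $d_2(\bw)$ is a simple eigenvalue, its gradient is given by \cite[Proposition 5.1]{zhyy}
\begin{equation}\label{eq:grad}
\partial_jd_2(\bw)=|q(x_j)|^2\big(r_j^2-d_2(\bw)\big).
\end{equation}
Fix $\theta\in[0,1)$, and define
\begin{equation}\label{eq:update}
s_j=\max\Big\{\frac{r_j}{\sqrt{d_2(\bw)}},\,\theta\Big\},\qquad h_j(\beta)=w_j(s_j^\beta-1),\qquad\bw(\beta)=\frac{\bw+\bh(\beta)}{\be^{\rm T}(\bw+\bh(\beta))}.
\end{equation}
For $\theta=0$ this is the {\tt d-Lawson} update $w_j(\beta)\propto w_jr_j^\beta$. A positive $\theta$ prevents a node from being lost when its residual happens to vanish. From $\bw=\bw^{(k)}$ we pass to $\bw^{(k+1)}=\bw(\beta_k)$, where $\beta_k$ is the first of $1,\frac12,\frac14,\dots$ that passes the Armijo test
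\begin{equation}\label{eq:armijo}
d_2(\bw(\beta))\ge d_2(\bw)+\tfrac12\nabla d_2(\bw)^{\rm T}\bh(\beta).
\end{equation}

\begin{theorem}\label{thm:lawson}
Let $K$ lie in a disc that satisfies {\rm({\bf S})}, let $\eta_\infty>0$, and let $0<\bw^{(0)}\in{\cal S}$. If $\theta=0$, assume that no residual $r_j$ vanishes during the iteration. Then at every step $d_2(\bw^{(k)})$ is a simple eigenvalue, the denominator has no zero on $K$, and $\beta_k$ exists. The values $d_2(\bw^{(k)})$ are nondecreasing and tend to $\eta_\infty^2$, and $\xi_{\bw^{(k)}}$ converges on $K$ to the minimax approximant.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:sep}(iii) and $\eta_\infty>0$, the form $A_{\bw^{(0)}}$ is positive definite, so $d^0=d_2(\bw^{(0)})>0$. The set$${\cal L}=\{\bw\in{\cal S}:A_{\bw}-d^0B_{\bw}\succeq0\}$$
is compact. On ${\cal L}$ the form $A_{\bw}$ is positive definite: $A_{\bw}(v)=0$ forces $B_{\bw}(v)=0$, and Proposition \ref{prop:simple} then gives $v=0$. By the same proposition, $1/d_2(\bw)$ is a simple largest eigenvalue of the definite pencil $(B_{\bw},A_{\bw})$, and its eigenvector has a zero-free denominator.

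Hence $d_2$ extends to a smooth function near ${\cal L}$ in $\bbR^m$, homogeneous of degree zero, and the values $\xi_{\bw}(x_j)$ are continuous on ${\cal L}$. By compactness and \eqref{eq:grad}, there are $c,\epsilon>0$ and $C\ge1$ such that, for all $\bw\in{\cal L}$,
\begin{gather}
s_j\le C,\qquad\partial_jd_2(\bw)\,h_j(\beta)\ge c\,|s_j-1|\,|h_j(\beta)|,\label{eq:c1}\\
d_2(\bw+\bh)\ge d_2(\bw)+\nabla d_2(\bw)^{\rm T}\bh-C\|\bh\|_2^2\quad\text{if }\|\bh\|_\infty\le\epsilon .\label{eq:c2}
\end{gather}
Put $\delta=\min\{1,\epsilon,c/(4C)\}$. We claim that \eqref{eq:armijo} holds whenever $\beta\le\delta$ and $\|\bh(\beta)\|_\infty\le\delta$. In that case $|h_j|\le2\delta|s_j-1|$: for $s_j\ge1/2$ this follows from the mean value theorem, and for $s_j<1/2$ from $|h_j|\le\delta$. By \eqref{eq:c1} we get $C\|\bh\|_2^2\le\frac12\nabla d_2(\bw)^{\rm T}\bh$, and \eqref{eq:c2} proves the claim. Since all $s_j$ are positive, $\bh(\beta)\to0$ as $\beta\to0$. So $\beta_k$ exists, and the iterates are positive and stay in ${\cal L}$.

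For $\beta\le1$ we have $|h_j|\le|s_j-1|$. Thus the accepted step $\bh^{(k)}$ increases $d_2$ by at least $\frac c2\|\bh^{(k)}\|_2^2$, and weak duality gives $\bh^{(k)}\to0$. If $\beta_k\le\delta/2$, then $2\beta_k$ was rejected, so
$$\delta<\|\bh(2\beta_k)\|_\infty\le(C+1)\|\bh^{(k)}\|_\infty .$$
Therefore $\beta_k>\delta/2$ for all large $k$.

It follows that every limit point $\bw$ of the iterates satisfies $w_j(s_j-1)=0$ for all $j$, that is, $r_j=\sqrt{d_2(\bw)}$ on its support. By weak duality, $\xi_{\bw}$ is a minimax approximant on that support. The support has at least $N+1$ points by Proposition \ref{prop:simple}, so it determines $\xi_{\bw}$ by Theorem \ref{thm:unique}. Hence $\xi_{\bw}$ takes finitely many values on the set of limit points. This set is connected, because $\bw^{(k+1)}-\bw^{(k)}\to0$. So $\xi_{\bw^{(k)}}$ converges on $K$ to a single $\xi\in\scrR_{(n_1,n_2)}$, and each $s_j^{(k)}$ converges.

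If $\lim_ks_j^{(k)}>1$ for some $j$, then \eqref{eq:update} makes the positive sequence $w_j^{(k)}$ grow geometrically, which is impossible. Hence the error of $\xi$ on $K$ is at most $\lim_k\sqrt{d_2(\bw^{(k)})}\le\eta_\infty$. This proves both convergence statements.
\end{proof}

\section{The Pad\'e condition is necessary}\label{sec:converse}
\subsection{Nonuniqueness and a duality gap}
In view of \eqref{eq:PT}, the next theorem contains Theorem \ref{thm:main}(ii).

\begin{theorem}\label{thm:converse}
Suppose that $T$ has a zero in $D^N\times D$. Then $D$ contains a weighted set of $N+4$ points with at least two minimax approximants, and a weighted set of $N+4$ points with $\sup_{\bw}d_2(\bw)<\eta_\infty^2$.
\end{theorem}
\begin{proof}
\emph{Step 1: a generic interpolant has a pole in $D$.} The set
$${\cal E}=\{\bz'\in D^{N-1}:V(\bz')\cap V^-\ne\{0\}\}$$
is the zero set of a holomorphic determinant of order $N-1$. This determinant is not identically zero by (F1), so ${\cal E}$ is nowhere dense. Call $\bz\in D^N$ \emph{generic} if its entries are distinct and no $N-1$ of them form a point of ${\cal E}$. Generic $\bz$ are dense, and they have $\dim V(\bz)=1$ by (F3).

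Suppose that $T(\bz;\cdot)$ has no zero in $D$ for any generic $\bz$. By Hurwitz's theorem, for every $\bz$ it is then either zero-free in $D$ or identically zero. For a fixed $y\in D$, the set ${\cal Z}=\{\bz:T(\bz;y)=0\}$ is thus a nonempty analytic hypersurface on which $T(\bz;\cdot)\equiv0$. On ${\cal Z}$ we have $\dim V(\bz)\ge2$ by (F2), and so $V(\bz)\cap V^-\ne\{0\}$ by (F3). Near a regular point, ${\cal Z}$ is a graph over $N-1$ of the coordinates. Hence ${\cal E}$ contains an open set, which is a contradiction.

We may therefore fix a generic $\bz$, a pair $v_0$ spanning $V(\bz)$, and $y_*\in D$ with $q_0(y_*)=0$. The pair $v_0$ is coprime, since removing a common linear factor would contradict genericity. So $q_0$ does not vanish at any node, and $y_*$ is not a node. Put $x_0=z_N$ and $\bz'=(z_1,\dots,z_{N-1})$, and choose $v_1\in V(\bz')$ independent of $v_0$. By (F3) and $\bz'\notin{\cal E}$, the function $e_1q_0-e_0q_1$ is a nonzero constant multiple of $\omega_{\bz'}$. Consequently $e_1(x_0)$, $e_0(y_*)$ and $q_1(y_*)$ are all nonzero.

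\emph{Step 2: the weighted sets.} Let ${\cal A}\ni0$ and ${\cal B}$ be finite subsets of $\bbC$, and let $\mu_a>0$ for $a\in{\cal A}$, with $\mu_0=1$. The functions $-e_0/e_1$ near $x_0$ and $-q_0/q_1$ near $y_*$ are holomorphic, vanish at these points, and are nonconstant by (F1) and (F2). By the open mapping theorem, for small $\epsilon>0$ there are points $x_a$ and $y_b$ with
$$e_0(x_a)=-\epsilon a\,e_1(x_a)\quad(a\in{\cal A}),\qquad q_0(y_b)=-\epsilon b\,q_1(y_b)\quad(b\in{\cal B}),$$
such that $x_a\to x_0$ and $y_b\to y_*$ as $\epsilon\to0$. For $a=0$ we take $x_0$ itself. Let $K$ consist of $z_1,\dots,z_{N-1}$ and these points, all of which are distinct for small $\epsilon$. Define
$$\rho(z_j)=\epsilon^{-2}\ \ (j<N),\qquad\rho(x_a)=\frac{\mu_a}{\epsilon}\left|\frac{q_0(x_0)}{e_1(x_0)}\right|,\qquad\rho(y_b)=\sqrt2\,\epsilon\left|\frac{q_1(y_*)}{e_0(y_*)}\right| .$$
For fixed $\gamma\notin{\cal B}$, the weighted error of the quotient defined by $v_0+\epsilon\gamma v_1$ tends to
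$$J(\gamma)=\max\Big\{\max_{a\in{\cal A}}\mu_a|\gamma-a|,\ \max_{b\in{\cal B}}\frac{\sqrt2}{|\gamma-b|}\Big\}.$$

\emph{Step 3: the limit problem.} Let $\eta\le\eta_\infty$ be the smallest number for which some $v\ne0$ satisfies $\rho|e_v|\le\eta|q_v|$ on $K$, and call such a $v$ \emph{optimal}. Optimal pairs exist by compactness, and $\limsup_{\epsilon\to0}\eta\le\min J$ by Step 2. An optimal $v$ of norm one has $e_v(z_j)=O(\epsilon^2)$ for $j<N$ and $e_v(x_0)=O(\epsilon)$. These $N$ functionals have the common kernel $\bbC v_0$. After rescaling we therefore have
$$v=v_0+\epsilon\gamma(v)v_1+O(\epsilon^2),\qquad\gamma(v):=\frac{q_0(x_0)}{\epsilon\,e_1(x_0)}\cdot\frac{e_v(x_0)}{q_v(x_0)}=O(1).$$
The constraints at $x_a$ and $y_b$ now read
$$\mu_a|\gamma(v)-a|\le\eta+o(1),\qquad\sqrt2\le\eta\,|\gamma(v)-b|+o(1).$$
Hence $\eta\to\min J$, and $\gamma(v)$ accumulates only at minimizers of $J$. Also $q_v$ has no zero on $K$ for small $\epsilon$. So $\eta=\eta_\infty$, and every optimal pair defines a minimax approximant. These estimates are uniform when the $\mu_a$ vary in a compact subset of $(0,\infty)$. Note that $\gamma(v)$ depends only on the function $p_v/q_v$.

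\emph{Step 4: nonuniqueness.} Take
$${\cal A}=\{0,\ii,-\ii\},\qquad{\cal B}=\{1,-1\},\qquad\mu_{\ii}=1-t,\qquad\mu_{-\ii}=t,\qquad t\in[\tfrac14,\tfrac34].$$
If $J(\gamma)\le1$, then $|\gamma|\le1$ and $|\gamma\pm1|^2\ge2$, which forces $\gamma=\pm\ii$. Further, $J(\ii)=\max\{1,2t\}$ and $J(-\ii)=\max\{1,2-2t\}$. So the minimizers of $J$ always lie in $\{\ii,-\ii\}$. For $t=1/4$ the only one is $\ii$, and for $t=3/4$ the only one is $-\ii$.

By Step 3 we can fix $\epsilon$ so small that, for all $t$, every optimal $v$ satisfies
$$|\gamma(v)-\ii|\le\tfrac12\qquad\text{or}\qquad|\gamma(v)+\ii|\le\tfrac12 ,$$
with the first alternative at $t=1/4$ and the second at $t=3/4$. The number $\eta$ is continuous in $t$, because a small change of $t$ multiplies the weights by factors close to one. So the set of $t$ for which a given alternative occurs is closed. Two nonempty closed sets that cover an interval must meet. At a common point there are two different minimax approximants.

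\emph{Step 5: a duality gap.} Take ${\cal A}=\{0\}$ and ${\cal B}=\{\pm1,\pm\ii\}$. If $|\gamma|\le\sqrt2$, then some $b\in{\cal B}$ has $|\gamma-b|^2\le|\gamma|^2-\sqrt2|\gamma|+1\le1$. Hence $\min J\ge\sqrt2$, and $\eta_\infty^2\ge2-o(1)$. On the other hand, $|1-b|^2+|1+b|^2=4$ for $b\in{\cal B}$, so the pairs $v_\pm=v_0\pm\epsilon v_1$ satisfy
$$\rho^2\big(|e_+|^2+|e_-|^2\big)\le(1+o(1))\big(|q_+|^2+|q_-|^2\big)\qquad\text{on }K,$$
with a positive right side. Integrating against an arbitrary $\bw$ and using \eqref{eq:d2} gives $\sup_{\bw}d_2(\bw)\le1+o(1)$. In both constructions $|K|=N+4$.
\end{proof}

\subsection{Examples}
For many classical functions the Pad\'e poles are known, and \eqref{eq:radii} applies at once.

\begin{example}\label{eg:exp}
Let $f(x)=e^x$, whose Pad\'e table is normal. Saff and Varga \cite{sava77b} proved that every pole $y$ of the type $(n_1,n_2)$ Pad\'e approximant at $0$ satisfies
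$$\mu\,(n_1+n_2)<|y|<n_1+n_2+\tfrac43,$$
where $\mu=0.2784\ldots$ solves $\mu e^{1+\mu}=1$. The poles of the approximant at $s$ are the points $s+y$, so $R_P=\frac12\min|y|$. For every centre and every type with $n_2\ge1$, we obtain
$$\frac{n_1+n_2}{432}\le R_U,\ R_D\le\frac{n_1+n_2}{2}+\frac23 .$$
By Theorem \ref{thm:pade}, the interpolants with nodes in a disc of radius $(n_1+n_2)/432$ have no poles there. This extends the absence of poles proved in \cite[Theorem 1.1]{clwi} to nodes of linear size, a range raised in \cite[Remark 3.2]{clwi}. We do not obtain the asymptotic formulas of that paper.
\end{example}

\begin{example}
Let $f$ be a branch of $\log x$, or of $x^\alpha$ with real $\alpha$ and $0<|\alpha|<1$, and let $n_1\ge n_2\ge1$. Up to sign, $(f(x)-f(1))/(x-1)$ is a Stieltjes function for the principal branch. So the Pad\'e approximant at $1$ has $n_2$ simple poles on the negative real axis \cite[Chapter 5]{bagr}. By scaling, the approximant at $s$ has $n_2$ poles on the ray $\{-ts:t>0\}$. Every disc that omits $0$ therefore satisfies ({\bf P}). For $x_0\neq0$, Theorem \ref{thm:main}(i) thus applies in the disc $|x-x_0|<|x_0|/60$, for all these types at once.
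\end{example}

The upper bounds in \eqref{eq:radii} are attained for M\"obius approximants. The function theory in the following proof is classical; see \cite{dure}, and \cite{rush} for three-point inequalities for convex maps.

\begin{proposition}\label{prop:convex}
For type $(1,1)$, the following are equivalent:
\begin{itemize}
\item[(i)] problem \eqref{eq:minimax} has exactly one solution on every weighted set in $D$ with at least four points;
\item[(ii)] strong duality holds on every such set;
\item[(iii)] $D$ satisfies {\rm({\bf P})};
\item[(iv)] $f$ maps $D$ univalently onto a convex domain.
\end{itemize}
\end{proposition}
\begin{proof}
Take $D=\bbD$. Each of (i) and (ii) implies (iii) by Theorem \ref{thm:converse}. Put $A(\bz)=(xf)[z_1,z_2,z_3]$ and $B(\bz)=f[z_1,z_2,z_3]$. Then $T(\bz;y)=0$ exactly when $A(\bz)=yB(\bz)$. Under (iii), $f'$ has no zeros, and $g=f''/(2f'+xf'')$ is holomorphic with $|g|\le1$. So $1+xf''/f'=(1+xg)/(1-xg)$ has positive real part, which gives (iv).

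Assume (iv). For $0<r<1$, the image of $|x|=r$ is a strictly convex curve. The M\"obius map that interpolates $f$ at three distinct points of this circle therefore sends it onto a circle with the same orientation, and its pole lies in $|x|>r$. By continuity, $|A|\ge r|B|$ on the torus $|z_1|=|z_2|=|z_3|=r$. Since $A-z_3B=f[z_1,z_2]\ne0$, the function $A$ vanishes on none of these tori, nor at the origin.

It follows that $A$ has no zero in $\bbD^3$. Otherwise take the smallest closed polydisc $\{|z_i|\le r\}$ that contains a zero. By Hurwitz's theorem, $A$ vanishes identically in any coordinate of that zero with modulus less than $r$, so the zero can be moved to the torus. The maximum principle now gives $|B|\le|A|$ on $\bbD^3$, and $T$ has no zero in $\bbD^3\times\bbD$.

For $\bz\in\bbD^2$, fact (F2) lets us choose $v_1,v_2\in V(\bz)$ with $q_1=1$ and $q_2=x$. If $|e_1(x)|>|e_2(x)|$ at some $x\in\bbD$, then $c=e_2(x)/e_1(x)$ lies in $\bbD$, and the pair $v_2-cv_1$ shows that $T(\bz,x;c)=0$. This is impossible, so ({\bf S}) holds. Theorem \ref{thm:unique} gives (i) and (ii).
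\end{proof}

\section{Conclusions}\label{sec:concl}
We have compared three properties of a disc: its Pad\'e approximants are non-degenerate and pole-free, its weighted minimax problems are uniquely solvable, and these problems have no duality gap. For every type with $n_2\ge1$ and every holomorphic function that is not rational of that type, the three properties hold on the same discs up to a factor $60$ in the radius. On the smaller disc, the simplicity of the eigenvalue and the nonvanishing of the denominators assumed in \cite{zhha} are automatic whenever $d_2(\bw)>0$, and the dual iteration reaches the minimax approximant under the hypotheses of Theorem \ref{thm:lawson}. We have not optimized the constant $60$. Its best value, a converse for $\rho\equiv1$, and a version for domains other than discs remain open.

\end{document}
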